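# On the number of heads needed to detect a pattern in CHR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Handling Rules (CHR) is a multiset rewriting language whose rules may have several atoms in the head. For $k\ge2$, the known separations between $k$ and $k+1$ heads rely on auxiliary constraints being visible in goals or in answers. We determine how many heads are needed when these constraints are hidden. The task is to detect a pattern, or more generally a union of Boolean conjunctive queries, in a ground goal, with Herbrand equality as the only built-in.

In the first part we assign a structural width to each query in reduced form. We show that, for $k\ge 2$, a query of width at most $k$ is decided with $k$ heads in a linear number of steps. In the second part we prove the converse. If the width exceeds $k$, every $k$-headed program which decides the query has computations of length $\Omega(m\log\log m)$ on goals of size at most $m$. The bound is unconditional, holds under the abstract and the token semantics, and allows auxiliary predicates, local variables, function symbols and unification. For range-restricted, function-free programs under the abstract semantics, it implies that no terminating $k$-headed program decides the query at all.

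## 1. Introduction

A CHR program [Frühwirth 1998] rewrites a multiset of constraints by rules which inspect several constraints at once. Let CHR$_k$ be the language whose rules have at most $k$ atoms in the head. Di Giusto, Gabbrielli and Meo [2012] proved that CHR$_{k+1}$ has no acceptable encoding in CHR$_k$. For $k\ge2$ their arguments depend on the visibility of auxiliary predicates. One argument uses these predicates in goals, and the other requires that none be left in a final store. The authors point out that, with private predicates and restricted goals, two-headed rules can collect a long head one atom at a time. They ask under which conditions the number of heads can be reduced.

Collecting atoms has a price, because CHR is a committed-choice language and a partial match may be the wrong one. Undoing partial matches introduces infinite computations, and trying all of them takes many steps. This leaves open whether long heads have any power of their own, or whether a better encoding would avoid both costs.

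We answer this question for the basic task performed by a head, which is to detect that a pattern occurs in the store. We consider ground goals and Herbrand equality, and we observe only whether the final store contains the atom `found`. Anything else may be left in the store. To a query in reduced form we assign a *width*, modelled on the degree of cyclicity of a hypergraph [Jeavons et al. 1994]. Our main result, Theorem 5.2, states that for $k\ge2$ the following are equivalent:

- the width is at most $k$;
- some range-restricted, function-free CHR$_k$ program decides the query and always terminates under the abstract semantics;
- some CHR$_k$ program decides the query with all computations of linear length.

For example, a cycle of $k+1$ binary constraints with distinct predicates needs $k+1$ heads, whereas a triangulated polygon of any size needs three. Thus the hierarchy is strict at every level, both for linear time and for termination in the fragment above, even when auxiliary constraints are hidden.

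The main difficulty is the lower bound. A single CHR step searches the whole store at no charge, and the target program may build arbitrary data structures. Our argument starts from the fact that, when the store is divided into more than $k$ parts, each application of a $k$-headed rule ignores one of them. A terminating computation is therefore a certificate in the number-on-the-forehead model of communication. We construct goals which are divided in this way at about $\log m$ nested levels, and show that level $j$ costs $\Omega(m/(j+\log\log m))$ steps.

Section 2 fixes the language and the observables. Section 3 defines the width and proves the upper bound, and Section 4 proves the lower bound. Section 5 derives the characterization and the hierarchy. Section 6 discusses related work and the limits of the results.

## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and $\mathrm{var}(\cdot)$ for the set of variables of an expression.

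### 2.1 Syntax

The only built-in constraint is equality of finite terms. A rule has the form
$$H_1\setminus H_2\Leftrightarrow g\mid B .$$
The *head* $H_1,H_2$ is a non-empty multiset of user-defined atoms, the *guard* $g$ is a conjunction of equations, and the *body* $B$ consists of atoms and equations. Simplification rules have $H_1=\emptyset$, and propagation rules have $H_2=\emptyset$. A program is a finite set of rules.

A guard can be removed by applying its most general unifier to the whole rule, or by deleting the rule if there is no unifier. We therefore omit guards. A program is *function-free* if all its terms are variables or constants. It is *range-restricted* if every variable of a rule occurs in the head of that rule.

### 2.2 Operational semantics

A *store* is a finite collection of atoms with distinct identifiers. A *step* chooses a rule and distinct stored atoms which form an instance of its head. It removes the atoms matched by $H_2$ and adds the atoms of the body, with new identifiers and new local variables. It then applies a most general unifier of the body equations to the store, and *fails* if there is none. The usual Solve and Introduce transitions are thus performed immediately and are not counted.

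This is the *abstract semantics*. The *token semantics* [Abdennadher 1997] also keeps a history, which prevents a rule from being applied twice to the same sequence of identifiers. Unless stated otherwise, our statements hold for each of the two semantics. A configuration is *final* if it is not failed and admits no step.

### 2.3 Queries

Fix a finite set $\Pi$ of input predicates, a nullary predicate $\mathtt{found}\notin\Pi$, and infinitely many *data constants* which occur in no program. An *input goal* is a finite multiset of $\Pi$-atoms whose arguments are data constants.

A *pattern* is a non-empty finite set $H$ of $\Pi$-atoms whose arguments are variables. It *occurs* in a goal $G$ if some substitution maps every atom of $H$ to an atom of $G$. When the predicates of $H$ are distinct, this means precisely that a rule with head $H$ is applicable to $G$.

A *query* is a non-empty finite set of patterns, and it *holds* in $G$ if one of them occurs in $G$. It is *reduced* if, whenever a substitution maps a pattern $H'$ of the query into a pattern $H$ of the query, we have $H'=H$ and the substitution permutes $\mathrm{var}(H)$. A single pattern with distinct predicates is reduced. Every query is equivalent to a reduced one: replace each pattern by its core [Chandra and Merlin 1977], then repeatedly discard a pattern into which another one maps.

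**Definition 2.1.** A program $Q$ *decides* a query $q$ if, for every input goal $G$,

1. all computations from $G$ are finite and none fails;
2. each final configuration reached from $G$ contains `found` if and only if $q$ holds in $G$.

In this case $T_Q(m)$ denotes the greatest length of a computation from an input goal with at most $m$ atoms.

Up to renaming, there are finitely many such goals and each configuration has finitely many successors. Hence $T_Q(m)$ is finite.

The definition does not restrict the auxiliary predicates of $Q$. It also covers compositional goal translations which replace each input atom by an instance of a fixed template with new local variables, since single-headed rules can perform such a translation.

**Lemma 2.2.** *Computations from input goals $G$ and $G'$, with disjoint variables and identifiers and without failure, can be executed one after the other from the goal $G,G'$. In particular, if $Q$ decides a query, then $T_Q(m+m')\ge T_Q(m)+T_Q(m')$.*

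*Proof.* Additional atoms disable no step. Since the goals are ground, neither computation binds a variable of the other. ∎

## 3. On the width of a head

Let $H$ be a pattern. Two variables are *adjacent* if they occur in a common atom. A set of variables is *connected* if it is empty or induces a connected graph. For $W\subseteq\mathrm{var}(H)$, let $H[W]$ be the set of inclusion-maximal members of $\{\mathrm{var}(h)\cap W: h\in H\}$.

**Definition 3.1.** The set $W$ is *inseparable* if $W\setminus f$ is connected for every $f\in H[W]$. The *width* of $H$ is the largest value of $|H[W]|$ over all inseparable $W$. The width of a query is the largest width of its patterns.

**Example 3.2.** For $n\ge3$, the cycle $e_1(X_1,X_2),\dots,e_n(X_n,X_1)$ has width $n$, because deleting two adjacent variables leaves a path. The same test shows that a complete graph on four variables, written with six binary atoms, has width six.

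The next theorem uses semijoins, as in the evaluation of acyclic queries [Yannakakis 1981].

**Theorem 3.3.** *Let $k\ge2$. Every query of width at most $k$ is decided by a range-restricted, function-free CHR$_k$ program $Q$ with $T_Q(m)=O(m)$.*

*Proof.* Single-headed rules first replace each input atom by private copies, one for each atom $h$ of each pattern with the same predicate. If the copy for $h$ is an instance of $h$, it is rewritten to an atom of a private predicate which lists the values of $\mathrm{var}(h)$. A pattern thus becomes a family $\mathcal E$ of sets of variables, possibly with repetitions, each with its own relation. Definition 3.1 applies unchanged to such families.

A *filter* is a rule
$$s_1(\bar X_1),\dots,s_\ell(\bar X_\ell)\setminus s(\bar X)\Leftrightarrow s'(\bar X),\qquad \ell<k,$$
where $s'$ is a new predicate. Every predicate will occur in the head of at most one rule. Hence the $s_i$-atoms are never removed, and only this rule removes $s$-atoms. In a computation which reaches a final configuration, the tuples produced for $s'$ are therefore exactly the tuples produced for $s$ which join with tuples produced for $s_1,\dots,s_\ell$.

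We claim that, if $\mathcal E$ has width at most $k$ and $e\in\mathcal E$, then a sequence of filters computes those tuples of $e$ which extend to a match of all of $\mathcal E$. We use induction on $|\mathcal E|$. If $|\mathcal E|\le k$, one filter suffices. Otherwise we split $\mathcal E$ as follows.

- If $f'\subseteq f$ for two different members, put $\mathcal E_1=\{f,f'\}$ and $\mathcal E_2=\mathcal E\setminus\{f'\}$.
- If not, let $V$ be the set of all variables. Then $|\mathcal E[V]|=|\mathcal E|>k$, so $V$ is not inseparable. For some member $f$, the set $V\setminus f$ splits into non-empty sets $V_1,V_2$ such that no member meets both. Let $\mathcal E_i$ consist of $f$ and the members which meet $V_i$.

In both cases the $\mathcal E_i$ are proper subfamilies which cover $\mathcal E$. They share only the member $f$, and all their common variables lie in $f$. Hence $\mathcal E_i[W]=\mathcal E[W]$ for every set $W$ of variables of $\mathcal E_i$, and both subfamilies have width at most $k$. By symmetry assume $e\in\mathcal E_2$. Filter $f$ by $\mathcal E_1$, use the result in place of $f$, and filter $e$ by $\mathcal E_2$. This proves the claim.

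For each pattern, a last rule rewrites the resulting atoms to `found`. The predicates can be ordered so that each step replaces one atom by boundedly many atoms with later predicates. All computations therefore have length $O(m)$. ∎

## 4. Separating CHR$_k$ from patterns of larger width

We now show that the width cannot be beaten. We first simplify the target program and the query. We then prove a probabilistic lemma and apply it to computations.

### 4.1 Removing function symbols

Unification and sharing of terms can be implemented by two-headed rules with linear overhead. The construction is a CHR version of congruence closure.

**Lemma 4.1.** *Let $k\ge2$. If a CHR$_k$ program $Q$ decides $q$, then so does a function-free CHR$_k$ program $Q'$ with $T_{Q'}(m)=O(m+T_Q(m))$.*

*Proof.* Let $\rho\ge1$ bound the arities of the function symbols of $Q$, and regard these symbols as constants. The atom $\mathit{node}(X,f,Y_1,\dots,Y_\rho)$ stands for the equation $X=f(Y_1,\dots)$. Unused places are filled with a new constant *nil*. Constants, including data constants, are treated as symbols of arity zero.

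Consider all potential positions $\pi$ in the arguments of an atom, with branching $\rho$, down to a fixed depth which exceeds that of all heads of $Q$. We represent $s(t_1,\dots,t_\ell)$ by an atom $\hat s$ with two arguments $X_\pi,F_\pi$ for each position, intended for the subterm and the symbol at $\pi$. We keep the name `found`. When an $\hat s$-atom is created, $X_1,\dots,X_\ell$ stand for $t_1,\dots,t_\ell$ and its other arguments are new variables. It is created together with a request $\mathit{look}(X_\pi,F_\pi,X_{\pi1},\dots,X_{\pi\rho})$ for each $\pi$ of non-maximal depth.

The program $Q'$ contains three service rules:
$$\begin{aligned}
\mathit{node}(X,F,\bar Y)\setminus \mathit{node}(X,F',\bar Y')&\Leftrightarrow \bar Y=\bar Y',\\
\mathit{node}(X,F,\bar Y)\setminus \mathit{node}(X',F,\bar Y)&\Leftrightarrow X=X',\\
\mathit{node}(X,F,\bar Y)\setminus \mathit{look}(X,F',\bar Y')&\Leftrightarrow F=F',\ \bar Y=\bar Y'.
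\end{aligned}$$
It also contains single-headed rules which convert input atoms to this representation, and a translation of each rule of $Q$.

In a translated head, $F_\pi$ is $f$ where the original has the symbol $f$, and $X_\pi$ is $Z$ where the original has the variable $Z$. All other arguments are distinct new variables. A translated body builds its terms with *node* atoms and creates its user-defined atoms as above. For each equation, it equates the variables which stand for the two sides.

The following invariant holds along every computation. The equations represented by the *node* atoms are solvable. Under their most general solution, the represented atoms and the unconverted input atoms form a configuration reachable in $Q$, with corresponding history. An answered request has received the correct symbol and subterms, while the outputs of an unanswered request are still unconstrained variables.

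Indeed, conversions and service rules do not change the represented configuration. In the first service rule, $F$ and $F'$ agree by solvability. A translated head can match only after the requests at its non-variable positions have been answered. Its application is then a step of $Q$. That step does not fail, so the equations remain solvable.

There are at most $m$ conversions and $T_Q(m)$ translated steps. Each creates boundedly many *node* and *look* atoms, and each service step removes one. This proves termination and the bound on $T_{Q'}$.

Consider a final configuration of $Q'$. By the first service rule, each variable is defined by at most one *node* atom. By the second rule and induction on the height of terms, distinct variables stand for distinct terms. By the third rule, every request about a non-variable subterm has been answered. Any step of $Q$ from the represented configuration would therefore give a step of $Q'$. So that configuration is final, and $Q'$ gives the right answer. ∎

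### 4.2 From patterns to tuples

Let $U$ be a finite set. A *tuple of role* $r\in[n]$ is an element of $U^{[n]\setminus\{r\}}$. Each $t\in U^n$ has $n$ *projections* $t_{-1},\dots,t_{-n}$, one of each role, obtained by omitting a coordinate.

**Lemma 4.2.** *Let $q$ be a reduced query containing a pattern $H$ of width $n\ge3$. To each tuple $s$ one can assign an input goal $\gamma(s)$ with at most $|H|$ atoms such that the following holds. For every set $x$ of tuples, $q$ holds in the multiset union $\gamma(x)$ of the goals $\gamma(s)$, $s\in x$, if and only if $x$ contains all projections of some $t\in U^n$.*

*Proof.* Choose an inseparable $W$ with $H[W]=\{f_1,\dots,f_n\}$. For $t\in U^n$ define a substitution by
$$\theta_t(v)=\langle v,(t_i)_{i:\,v\notin f_i}\rangle\quad(v\in W),\qquad \theta_t(v)=\langle v\rangle\quad(v\notin W).$$
Distinct bracketed expressions name distinct data constants, and we call $v$ the *colour* of the constant.

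For $h\in H$ choose $\iota(h)$ with $\mathrm{var}(h)\cap W\subseteq f_{\iota(h)}$. The atom $h\theta_t$ depends only on $s=t_{-\iota(h)}$, so we may write it as $h\theta_s$. For $s$ of role $r$, put $\gamma(s)=\{h\theta_s:\iota(h)=r\}$. If $x$ contains all projections of $t$, then $\theta_t$ maps $H$ into $\gamma(x)$.

Conversely, suppose that $\varphi$ maps a pattern of $q$ into $\gamma(x)$. Replacing constants by their colours maps $\gamma(x)$ into $H$. Since $q$ is reduced, the pattern is $H$ and the composite map is an automorphism of $H$. After composing $\varphi$ with the inverse automorphism, we may assume that $\varphi(v)$ has colour $v$ for every $v$. Then each $h\varphi$ equals $h\theta_s$ for some $s\in x$ of role $\iota(h)$.

For $v\in W\setminus f_i$, the constant $\varphi(v)$ carries an $i$-th coordinate, and adjacent variables agree on it. The set $W\setminus f_i$ is connected and non-empty, so this coordinate has a single value $t_i$.

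Given $r$, choose $h$ with $\mathrm{var}(h)\cap W=f_r$. Then $\iota(h)=r$. For every $i\ne r$ the atom $h$ has a variable in $f_r\setminus f_i$, so the corresponding $s\in x$ satisfies $s_i=t_i$. Hence $t_{-r}\in x$. ∎

### 4.3 Cylinder intersections

A subset of $X_1\times\dots\times X_n$ is a *cylinder intersection* if it equals $C_1\cap\dots\cap C_n$, where membership in $C_r$ does not depend on the $r$-th coordinate. When a set is partitioned into $n$ parts, we regard each of its subsets as an $n$-tuple of subsets of the parts.

The next lemma is a simple instance of the method of Sherstov [2012] and of Rao and Yehudayoff [2015] for set disjointness. It uses the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [1992]. Throughout this subsection, $n\ge3$, $d=n-1$ and $b=d\cdot8^{2^d}$.

**Lemma 4.3.** *Choose $y_1,\dots,y_d\in[b]^g$ and $S=(S_1,\dots,S_g)$, with $S_i\subseteq[b]^d$, uniformly and independently. Put $y(i)=(y_{1,i},\dots,y_{d,i})$, and let $E$ be the event that $y(i)\notin S_i$ for all $i$. If $C\subseteq E$ is a cylinder intersection in the coordinates $y_1,\dots,y_d,S$, then $\Pr[C\mid E]\le4^{-g}$.*

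*Proof.* Let $\chi(y,S)=(-1)^{|\{i\,:\,y(i)\in S_i\}|}$. Since $\chi=1$ on $C$, we have $\Pr[C]=\mathbb E[\chi\,1_{C_1}\cdots1_{C_n}]$.

Apply Cauchy–Schwarz for $r=1,\dots,d$ in turn. The $r$-th application discards the factors arising from $1_{C_r}$, which do not depend on $y_r$, and replaces $y_r$ by two independent copies $y_r^0,y_r^1$. The remaining factors arising from $1_{C_n}$ do not depend on $S$. Hence
$$\Pr[C]^{2^d}\le\mathbb E_{y^0,y^1}\Bigl|\,\mathbb E_S\prod_{\omega\in\{0,1\}^d}\chi(y_1^{\omega_1},\dots,y_d^{\omega_d},S)\Bigr|.$$

Suppose that for some $i$ we have $y^0_{r,i}\ne y^1_{r,i}$ for all $r$. Then $S_i$ is tested at $2^d$ distinct points, and the inner expectation is zero. The right-hand side is therefore at most $(d/b)^g$, which gives $\Pr[C]\le8^{-g}$. Finally, $\Pr[E]=2^{-g}$. ∎

We need the same kind of bound for a sparse random set, because one such set can be hard at many levels at once. A *$p$-random* subset contains each element independently with probability $p$.

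We use Janson's inequality [Janson et al. 2000, Theorem 2.14]. Let $Y$ count the members of an indexed family $(A_\alpha)$ which are contained in a $p$-random set $x$. Let $\bar\Delta$ be the sum of $\Pr[A_\alpha\cup A_\beta\subseteq x]$ over all ordered pairs with $A_\alpha\cap A_\beta\neq\emptyset$, including those with $\alpha=\beta$. Then, for $0\le t\le \mathbb EY$,
$$\Pr[Y\le\mathbb EY-t]\le e^{-t^2/(2\bar\Delta)}.$$

**Lemma 4.4.** *There is $c>0$, depending only on $n$, with the following property. Let $\mathcal A_1,\dots,\mathcal A_n$ be disjoint sets of size $K$. Let a family of* cells *be given, each consisting of one element of every $\mathcal A_r$. Suppose that each element lies in exactly $N\ge2$ cells and that two distinct cells share at most one element.*

*Let $p=N^{-1/(n-2)}$, and let $\mu$ be the distribution of a $p$-random subset of $\bigcup_r\mathcal A_r$. If $C$ is a cylinder intersection, none of whose members contains a cell, then*
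$$\mu(C)\le2^{n+1}e^{-cpK}.$$

*Proof.* There are $KN$ cells. For a cell $z$ and $F\subseteq[n]$, put $z_F=z\cap\bigcup_{r\in F}\mathcal A_r$ and $M_F=p^{|F|}KN$. Let $\eta=1/(2b^d)$, and let $\delta\le\eta/2$ be a positive constant fixed below.

Call a set $\xi$ *rich* if, for every $F\subsetneq[n]$ and every $D\subseteq\xi$ with $|D|\le\delta pK$, at least $(1-\eta)M_F$ cells satisfy $z_F\subseteq\xi\setminus D$.

*Almost all sets are rich.* Let $x$ have distribution $\mu$. The condition is trivial for $F=\emptyset$, so fix a non-empty $F\subsetneq[n]$ and a set $D$ with $|D|\le\delta pK$. Let $Y$ count the cells with $z_F\subseteq x\setminus D$. At most $\delta KN$ cells meet $D$, so $\mathbb EY\ge(1-\eta/2)M_F$.

Distinct cells share at most one element, and $Np^{|F|-1}\ge Np^{n-2}=1$. Hence
$$\bar\Delta\le M_F\bigl(1+nNp^{|F|-1}\bigr)\le(n+1)M_FNp^{|F|-1}.$$
Janson's inequality with $t=\eta M_F/2$ gives
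$$\Pr[Y<(1-\eta)M_F]\le e^{-c_1pK},\qquad c_1=\frac{\eta^2}{8(n+1)}.$$

The variable $Y$ is independent of the event $D\subseteq x$, which has probability $p^{|D|}$. Moreover,
$$\sum_{|D|\le\delta pK}p^{|D|}\le\delta^{-\delta pK}(1+\delta p)^{nK}\le e^{(\delta\ln(1/\delta)+\delta n)pK}.$$
Fix $\delta$ so small that $\delta\ln(1/\delta)+\delta n\le c_1/2$. A union bound over $F$ and $D$ shows that $x$ fails to be rich with probability at most $2^ne^{-c_1pK/2}$.

*Few rich sets belong to $C$.* Put $g=\lfloor\delta pK/(nb^d)\rfloor$. Choose, all independently, a set $x$ with distribution $\mu$, a uniform cell $z^{i,v}$ for each $(i,v)\in[g]\times[b]^d$, and $(y,S)$ as in Lemma 4.3. Form $x'$ by adding to $x$, for every $(i,v)$,

- the element of $z^{i,v}$ in $\mathcal A_r$, for each $r\le d$ with $v_r=y_{r,i}$;
- the element of $z^{i,v}$ in $\mathcal A_n$, if $v\in S_i$.

Fix $x$ and the cells. For $r\le d$ the $r$-th part of $x'$ depends only on $y_r$, and the last part depends only on $S$. So the event $x'\in C$ is a cylinder intersection. It is contained in $E$, since outside $E$ a whole cell is added. Applying Lemma 4.3 and averaging gives
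$$\Pr[x'\in C\mid E]\le4^{-g}.\tag{1}$$

Now fix instead $(y,S)\in E$ and a rich set $\xi$. Each cell $z^{i,v}$ contributes $z^{i,v}_{F(i,v)}$, for a fixed set $F(i,v)\subsetneq[n]$. Let $\ell=\sum_{i,v}|F(i,v)|$, so that $\ell\le\delta pK$.

Reveal the cells one at a time, and apply richness with $D$ the union of the earlier contributions. With probability at least $(1-\eta)^{gb^d}p^\ell$, the contributions are pairwise disjoint subsets of $\xi$. In that case $x'=\xi$ exactly when $x$ agrees with $\xi$ outside these $\ell$ elements, which has probability $\mu(\xi)/p^\ell$. Therefore
$$\Pr[x'=\xi\mid E]\ge(1-\eta)^{gb^d}\mu(\xi)\ge2^{-g}\mu(\xi).\tag{2}$$

By (1) and (2), the rich members of $C$ have total measure at most $2^{-g}$. Hence $\mu(C)\le2^{-g}+2^ne^{-c_1pK/2}$, and the lemma follows. ∎

### 4.4 The lower bound

We can now prove the separation. In the proof, the program is run to completion on small parts of a goal, and the resulting stores are merged $n$ at a time.

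**Theorem 4.5.** *Let $k\ge2$, and let $q$ be a reduced query of width $n>k$. Every CHR$_k$ program $Q$ which decides $q$ satisfies $T_Q(m)=\Omega(m\log\log m)$.*

*Proof.* By Lemma 4.1 we may assume that $Q$ is function-free. Constants in asymptotic notation may depend on $Q$ and $q$.

*Step 1: the tuples.* Let $a$ be a large integer, and put
$$L=na+1,\qquad p=L^{-2},\qquad N=L^{2(n-2)}.$$
Thus $Np^{n-2}=1$. Let $U$ be the set of pairs $(A,\nu)$, where $A$ is an $a$-element subset of $[L]$ and $\nu\in[N]$. Take $H$ and $\gamma$ from Lemma 4.2.

Let $\mathcal T$ consist of the tuples $(A_i,\nu_i)_{i\ne r}$, of all roles $r$, whose sets $A_i$ are pairwise disjoint. Let $K_0$ be the number of tuples of each role in $\mathcal T$, and put $M=pK_0$. Since $K_0\ge N^{n-1}\ge L^4$, we have $M\ge L^2$.

A *cell* is the set of projections of some $t\in U^n$ whose $n$ sets are pairwise disjoint. Its *level* is the unique $j\in[L]$ which these sets do not cover. Two projections determine $t$, so distinct cells share at most one tuple. Since $n\ge3$, every $t$ with all its projections in $\mathcal T$ gives a cell. Hence, for $x\subseteq\mathcal T$,
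$$q\text{ holds in }\gamma(x)\iff x\text{ contains a cell}.\tag{3}$$

The *word* of a tuple of role $r$ is the word $w\in[n]^L$ with $w_j=i$ if $j\in A_i$, and $w_j=r$ if $j$ lies in no $A_i$. The role is the only letter which occurs $a+1$ times. So each word that arises belongs to exactly $N^{n-1}$ tuples. We record two facts.

- **(A)** The words of the tuples in a cell of level $j$ agree outside position $j$. At position $j$, the tuple of role $r$ has the letter $r$.
- **(B)** A tuple of role $r$ with $w_j=r$ lies in exactly $N$ cells of level $j$. By symmetry, the number of these tuples is $K_0(a+1)/L\ge K_0/n$.

Put $m_0=|H|\,|\mathcal T|$, so that $m_0=2^{O(L)}$, and let
$$\lambda=\max_{1\le m\le m_0}T_Q(m)/m .$$
We shall show that $\lambda=\Omega(\log L)$. For this purpose we may assume $\lambda\le L$.

*Step 2: the computations.* For a word $u$ of length at most $L$, let $\mathcal T_u$ be the set of tuples whose word ends in $u$. For $x\subseteq\mathcal T$, put $x_u=x\cap\mathcal T_u$. We fix a computation $\Gamma(u,x_u)$ from $\gamma(x_u)$ to a final configuration, depending only on $u$ and $x_u$.

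If $|u|=L$, choose any such computation. If $|u|=L-j$ with $j\ge1$, first execute
$$\Gamma(1u,x_{1u}),\dots,\Gamma(nu,x_{nu})$$
one after the other, as in Lemma 2.2. We call their final configurations the $n$ *old configurations*. Then continue until a final configuration is reached. This continuation is the *phase at $u$*, and it has *level* $j$.

Let $\tau_j(x)$ be the total length of the phases of level $j$. The computation for the empty word contains all the phases, so
$$\sum_{j=1}^L\tau_j(x)\le\lambda\,|H|\,|x|.\tag{4}$$

*Step 3: transcripts.* Consider the phase at $u$, of level $j$. Number the variables and identifiers of $\Gamma(ru,x_{ru})$ in order of creation, and tag them with $r$. Number those created in the phase in the same way, with tag $0$. Fix a deterministic choice of unifiers.

The *transcript* of the phase lists, for each step, the rule and the identifiers of the matched atoms. For a matched atom from an old configuration, it also gives the predicate and the arguments which that atom had at the start of the phase.

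We have $|\mathcal T_u|\le n^jN^{n-1}$ and $\lambda\le L$. So $\Gamma(u,x_u)$ uses at most $2^{O(j+\log L)}$ variables and identifiers. The same bound holds for the number of constants in $Q$ and $\gamma(\mathcal T_u)$. As $Q$ is function-free, a step of the transcript can be written with $O(j+\log L)$ bits.

A *transcript of level $j$* is the family of the transcripts which some $x$ produces at all $u$ with $|u|=L-j$ and $\mathcal T_u\ne\emptyset$. The number $R$ of these words $u$ is at most $nK_0/N^{n-1}\le nM/L^2$. There are at most $2^{\tau+R}$ ways to distribute at most $\tau$ steps among them. Hence the number of transcripts of level $j$ with at most $\tau$ steps is at most
$$2^{\,nM/L^2+O(\tau(j+\log L))}.\tag{5}$$

*Step 4: a transcript serves few inputs.* Fix a transcript $\sigma=(\sigma_u)_u$ of level $j$. Let $C_\sigma$ be the set of all $x\subseteq\mathcal T$ such that, for every $u$, the transcript $\sigma_u$ describes a legal continuation from the old configurations of $x$ at $u$, and this continuation ends in a final configuration without `found`.

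By (A), a cell of level $j$ lies within a single $\mathcal T_u$. Since $Q$ decides $q$, it follows from (3) that no member of $C_\sigma$ contains a cell of level $j$.

Partition $\mathcal T$ into $n$ parts according to the letter $w_j$. We claim that $C_\sigma$ is a cylinder intersection. The $r$-th old configuration at any $u$ depends only on the $r$-th part of $x$. The transcript $\sigma_u$ alone determines the substitution computed in the phase, the new atoms, the removed identifiers and the additions to the history. Therefore $x\in C_\sigma$ if and only if the following hold at every $u$.

1. Each old atom mentioned in $\sigma_u$ is present in its old configuration, with the recorded predicate and arguments.
2. Under the token semantics, no step of $\sigma_u$ is already in the history of an old configuration.
3. No atom which survives the phase is `found`.
4. After the phase, no rule is applicable to the surviving atoms.

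Conditions 1–3 are conjunctions of conditions which each involve at most one old configuration. For condition 4, recall that a rule has at most $k<n$ atoms in its head. So condition 4 is the conjunction, over $r\in[n]$, of the statement that no rule is applicable to surviving atoms none of which comes from the $r$-th old configuration. This statement does not depend on the $r$-th part of $x$. That remains true under the token semantics, because the history of an old configuration mentions only its own identifiers. The claim follows.

Let $\mathcal A_r$ be the set of tuples of role $r$ with $w_j=r$, and let $x$ be a $p$-random subset of $\mathcal T$. Condition on the part of $x$ outside $\bigcup_r\mathcal A_r$. By (A) and (B), Lemma 4.4 applies to the cells of level $j$. Averaging gives
$$\Pr[x\in C_\sigma]\le2^{n+1}e^{-cM/n}.\tag{6}$$

*Step 5: one input is hard at every level.* Call $x$ *free* if it contains no cell. By (3), a free $x$ belongs to $C_\sigma$ for its own transcript $\sigma$ of level $j$. Combining (5) and (6), we obtain a constant $\varepsilon>0$ such that, for large $L$ and every $j\in[L]$,
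$$\Pr\Bigl[x\text{ is free and }\tau_j(x)\le\frac{\varepsilon M}{j+\log L}\Bigr]\le e^{-cM/(2n)}.$$

There are at most $K_0LN$ cells. Harris's inequality states that decreasing events of a $p$-random set are positively correlated, so
$$\Pr[x\text{ is free}]\ge(1-p^n)^{K_0LN}\ge e^{-2p^nK_0LN}=e^{-2M/L}.$$
The Chernoff bound gives $\Pr[|x|>2nM]\le e^{-nM/3}$. Since $M\ge L^2$, for large $L$ we have
$$Le^{-cM/(2n)}+e^{-nM/3}<e^{-2M/L}.$$

Consequently some $x$ has $|x|\le2nM$ and $\tau_j(x)>\varepsilon M/(j+\log L)$ for all $j$. By (4),
$$\lambda\ge\frac{\varepsilon}{2n|H|}\sum_{j=1}^L\frac1{j+\log L}=\Omega(\log L).$$

Finally, given a large $m$, take the largest $a$ with $m_0\le m$. Then $L=\Omega(\log m)$. Let the maximum defining $\lambda$ be attained at $m'\le m$. Lemma 2.2 gives
$$T_Q(m)\ge\lfloor m/m'\rfloor\,T_Q(m')\ge\lambda m/2=\Omega(m\log\log m).\qquad∎$$

## 5. A hierarchy of languages

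Theorem 4.5 concerns the length of computations. For range-restricted, function-free programs it becomes an impossibility result, because in this fragment termination forces linear length. The reason is the linear-algebraic termination criterion for Petri nets (see, for example, Brázdil et al. [2018]).

**Lemma 5.1.** *If a range-restricted, function-free program $Q$ decides a query under the abstract semantics, then $T_Q(m)=O(m)$.*

*Proof.* All reachable stores are ground. Since no computation fails, every equation executed is an identity. Replacing all data constants by a single one therefore turns a computation into a computation of the same length. So it suffices to consider input goals over one data constant. Only finitely many ground atoms can then arise, and a store is a vector of multiplicities.

Let $I$ be the finite set of ground rule instances used in computations from these goals. Let $\Delta_i$ be the change which instance $i$ makes to the vector.

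Suppose that $\sum_i\alpha_i\Delta_i\ge0$ for some non-zero $\alpha\in\mathbb N^I$. By Lemma 2.2, some input goal reaches a store which contains, disjointly, $\alpha_i$ copies of the head of each instance $i$. Applying all these instances gives a store which includes the previous one. This can be repeated forever, contradicting termination.

The inequalities have integer coefficients, so they have no non-zero, non-negative real solution either. By compactness of the simplex, there is $\varepsilon>0$ such that, for every $\alpha\ge0$, some coordinate of $\sum_i\alpha_i\Delta_i$ is at most $-\varepsilon\sum_i\alpha_i$. Let $\alpha$ count the instances used in a computation. Each coordinate of the store starts at a value at most $m$ and stays non-negative. So the computation has at most $m/\varepsilon$ steps. ∎

We can now state the characterization.

**Theorem 5.2.** *Let $q$ be a reduced query and let $k\ge2$. The following are equivalent.*

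1. *The width of $q$ is at most $k$.*
2. *Some range-restricted, function-free CHR$_k$ program decides $q$ under the abstract semantics.*
3. *Some CHR$_k$ program $Q$ decides $q$, under one of the two semantics, with $T_Q(m)=O(m)$.*
4. *Some CHR$_k$ program $Q$ decides $q$, under one of the two semantics, with $T_Q(m)=o(m\log\log m)$.*

*Proof.* Theorem 3.3 gives $1\Rightarrow2$, and Lemma 5.1 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is trivial, and $4\Rightarrow1$ is Theorem 4.5. ∎

In particular, the least $k\ge2$ for which these conditions hold can be computed from the query. Applying the theorem to the cycles of Example 3.2 separates all consecutive levels.

**Corollary 5.3.** *Let $k\ge2$, and let $P$ consist of the single rule*
$$e_0(X_0,X_1),\ e_1(X_1,X_2),\ \dots,\ e_k(X_k,X_0)\Leftrightarrow\mathtt{found}.$$
*This range-restricted, function-free CHR$_{k+1}$ program stops within $m/(k+1)$ steps on goals of size $m$. Let $Q$ be a CHR$_k$ program which never fails on input goals, and whose final stores agree with those of $P$ on the presence of* `found`.

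1. *If $Q$ terminates on all input goals, then $T_Q(m)=\Omega(m\log\log m)$.*
2. *If $Q$ is range-restricted and function-free, and the semantics is the abstract one, then $Q$ has an infinite computation from some input goal.*

The second statement does not extend to the token semantics. There, two-headed propagation rules can join the atoms of any pattern one at a time, and they terminate after polynomially many steps.

## 6. Conclusions and Related works

We have determined exactly how many heads are needed to detect a pattern in a linear number of steps, from two heads upwards. The same number is needed to detect it with a terminating, range-restricted, function-free program under the abstract semantics.

The closest work is that of Di Giusto, Gabbrielli and Meo [2012], whose question we started from. Their hierarchy concerns the preservation of whole answers. Ours observes a single bit and hides all auxiliary constraints, and asks instead for termination or a bound on the number of steps. The range-restricted, function-free fragment was studied by Gabbrielli et al. [2010], who proved that divergence from a given goal is decidable in it. Sneyers et al. [2009] studied CHR as a machine model.

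Laneve and Vitale [2010] separate synchronizations of $n+1$ and $n$ processes in an extension of CCS, for translations which are uniform and fully distributed. We put no structural condition on the translation of programs, and we classify individual patterns. In the other direction, Blondin et al. [2018] simulate $k$-way population protocols by two-way protocols. Their agents carry no data, and the protocols are only required to stabilize under fair scheduling.

Our width is a formulation, in terms of variables, of the idea behind the degree of cyclicity [Jeavons et al. 1994]. That parameter is at most two precisely for acyclic hypergraphs. On random access machines, acyclicity is known to characterize the self-join-free Boolean queries decidable in linear time under the triangle and hyperclique hypotheses [Brault-Baron 2013; Mengel 2025]. Theorem 5.2 is an unconditional counterpart for CHR, for every number of heads. Lemma 4.2 follows Brault-Baron's idea of embedding Loomis–Whitney queries, and preserves the number of relations involved.

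The link between triangle detection and number-on-the-forehead disjointness was used by Drucker et al. [2014]. Summing communication over the levels of a tree is the idea of the information transfer method of Pătraşcu and Demaine [2006]. Cell-probe lower bounds, including the recent amortized bounds of Ko [2026], do not apply directly here, since the search for a match is free in our cost measure. The new ingredients of our proof are the bound for sparse random sets in Lemma 4.4 and the family of tuples which is hard at all levels simultaneously.

Several questions remain. The lower bound concerns the longest computation of a nondeterministic program, so it does not cover the refined semantics [Duck et al. 2004]. The upper bound detects a match but does not simulate the repeated consumption of matched atoms, for which more heads may be needed. Finally, we do not know the true growth rate of $T_Q$ above the width threshold, and we do not claim that $m\log\log m$ is tight.

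## References

- Abdennadher, S. 1997. Operational semantics and confluence of constraint propagation rules. In *Proc. CP*.
- Babai, L., Nisan, N., and Szegedy, M. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.* 45.
- Blondin, M., Esparza, J., and Jaax, S. 2018. Large flocks of small birds: on the minimal size of population protocols. In *Proc. STACS*. arXiv:1801.00742.
- Brault-Baron, J. 2013. *De la pertinence de l'énumération*. PhD thesis, Université de Caen.
- Brázdil, T., Chatterjee, K., Kučera, A., Novotný, P., Velan, D., and Zuleger, F. 2018. Efficient algorithms for asymptotic bounds on termination time in VASS. In *Proc. LICS*.
- Chandra, A. K. and Merlin, P. M. 1977. Optimal implementation of conjunctive queries in relational data bases. In *Proc. STOC*.
- Di Giusto, C., Gabbrielli, M., and Meo, M. C. 2012. On the expressive power of multiple heads in CHR. *ACM Trans. Comput. Log.* 13. arXiv:0804.3351.
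- Drucker, A., Kuhn, F., and Oshman, R. 2014. On the power of the congested clique model. In *Proc. PODC*.
- Duck, G. J., Stuckey, P. J., García de la Banda, M., and Holzbaur, C. 2004. The refined operational semantics of Constraint Handling Rules. In *Proc. ICLP*.
- Frühwirth, T. 1998. Theory and practice of Constraint Handling Rules. *J. Log. Program.* 37.
- Gabbrielli, M., Mauro, J., Meo, M. C., and Sneyers, J. 2010. Decidability properties for fragments of CHR. *Theory Pract. Log. Program.* 10. arXiv:1007.4476.
- Janson, S., Łuczak, T., and Ruciński, A. 2000. *Random Graphs*. Wiley.
- Jeavons, P., Cohen, D., and Gyssens, M. 1994. A structural decomposition for hypergraphs. *Contemp. Math.* 178.
- Ko, Y. K. 2026. Amortized cell-probe lower bounds for dynamic Boolean problems. arXiv:2611.11508.
- Laneve, C. and Vitale, A. 2010. The expressive power of synchronizations. In *Proc. LICS*, 382–391.
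- Mengel, S. 2025. Lower bounds for conjunctive query evaluation. arXiv:2506.17702.
- Pătraşcu, M. and Demaine, E. D. 2006. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35.
- Rao, A. and Yehudayoff, A. 2015. Simplified lower bounds on the multiparty communication complexity of disjointness. In *Proc. CCC*.
- Sherstov, A. A. 2012. The multiparty communication complexity of set disjointness. In *Proc. STOC*.
- Sneyers, J., Schrijvers, T., and Demoen, B. 2009. The computational power and complexity of Constraint Handling Rules. *ACM Trans. Program. Lang. Syst.* 31.
- Yannakakis, M. 1981. Algorithms for acyclic database schemes. In *Proc. VLDB*.
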